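# A Sturmian hybrid proximal point algorithm with the optimal linear rate for NSVI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of two nonlinear set-valued inclusions with $(A,\eta)$-accretive mappings and Lipschitz data in real Banach spaces. The constants of the data form a positive $2\times2$ matrix $K$, which we assume to have spectral radius less than one; otherwise there may be no solution. For the class of all systems with a given $K$ and given bounds on the initial residuals, we determine exactly the least worst-case error that a deterministic or randomized algorithm can reach with a given budget of evaluations. The lower bound already holds in $\ell_1$, and also over the class of finite-dimensional 2-uniformly smooth spaces. The optimal linear rate is attained by a hybrid proximal point algorithm with vanishing relative errors, which visits the two inclusions in the order given by a rotation of the circle. This rate is strictly better than the worst-case rates of the Jacobi and Ishikawa-hybrid algorithms. The optimal rotation number is a devil's staircase in the ratio of the two evaluation costs, and for uncountably many ratios no periodic order of evaluations is optimal.

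**MSC:** 49J40; 47H06; 47J25; 65Y20

**Keywords:** nonlinear set-valued inclusions system; $(A,\eta)$-accretive mapping; hybrid proximal point algorithm; optimal convergence rate; Sturmian word

## 1 Introduction

Systems of variational inclusions are commonly solved by rewriting them as fixed point problems for resolvent operators. Lan, Cho and Verma [1] developed the resolvent of an $(A,\eta)$-accretive mapping, and Li, Xu and Jin [2], Junlouchai and Plubtieng [3], and Li and Qiu [4], among others, proposed resolvent algorithms for set-valued systems. These papers give sufficient conditions for particular schemes to converge. We ask how fast any scheme can converge. Two examples lead to our setting.

**Example 1.1** Let $X_1,X_2$ be Banach spaces, and let $G_i:X_1\times X_2\to X_i$ satisfy
$$\|G_i(x)-G_i(x')\|\le K_{i1}\|x_1-x_1'\|+K_{i2}\|x_2-x_2'\|\quad(i=1,2).\tag{1}$$
Perov [5] solved the system $x_i=G_i(x)$ under the condition $\operatorname{spr}K<1$, where $\operatorname{spr}$ denotes the spectral radius. Robert, Charnay and Musy [6] studied iterations that update the components in an arbitrary order.

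**Example 1.2** In a $q$-uniformly smooth Banach space, find $x,y$, $z\in S(x)$ and $w\in T(y)$ such that
$$f(x)\in F(z,y)+M(x),\qquad g(y)\in G(w,x)+N(y).$$
Theorem 5.1 of [4] asserts the linear convergence of an Ishikawa-hybrid proximal point algorithm for this system. (Problem (3) of [4] is printed with $M(y)$ and $N(x)$, but the resolvent equations and the algorithm of that paper concern the system above.)

We treat both examples as cases of the following nonlinear set-valued inclusions system (NSVI system) in real Banach spaces $X_1,X_2$: find $x=(x_1,x_2)$ and $z_i\in S_i(x_i)$ such that
$$f_i(x_i)\in F_i(z_i,x_{3-i})+M_i(x_i)\quad(i=1,2).\tag{2}$$
The constants of the data form a matrix $K$, defined in (4). The condition $\operatorname{spr}K<1$ is known to give fixed points of set-valued mappings as well [7]. It leads to the factor $\operatorname{spr}K$ for each simultaneous (Jacobi) update, and alternating (Gauss–Seidel) updates classically improve this factor. Greenberg and Vanderbei [8] gave path interpretations and heuristics for ordering the updates. For a single contraction, optimal residual bounds were found by Park and Ryu [9] in Hilbert spaces and, among Halpern iterations, by Bravo, Cominetti and Lee [10] in normed spaces. For saddle-point problems, separate counts of block evaluations are studied at the level of orders of magnitude in [11]. We know of no earlier determination of the optimal rate for (2), even in Example 1.1.

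The purpose of this paper is to find that rate when $\operatorname{spr}K<1$. Let an evaluation of the first inclusion cost $1$ and an evaluation of the second cost $\chi>0$. Theorem 5.1 gives the exact minimax error for each budget $t$, over all systems with matrix $K$ and given initial residual bounds. It shows that this error is of order $\varrho^t$ for a number $\varrho=\varrho(K,\chi)$, and that a hybrid proximal algorithm attains the rate $\varrho$. Compared with [4], no smoothness of the spaces is needed, the rate is strictly better (Remark 5.3), and no algorithm can improve it on the whole class. The conditions of [4] do not ensure that a solution exists, and the spectral condition is their sharp replacement (Theorem 3.3 and Remark 3.4).

Several ideas come from elsewhere. We use Nadler's selection rule [12] and a majorant of Kantorovich type. The lower bound hides coordinates at random, as is usual in oracle complexity [13, 14]. The rearrangement in Lemma 4.3 is a form of Hajek's argument for regular sequences [15]. Sturmian words and devil's staircases are known to govern the *largest* growth of products of certain pairs of matrices [16–19], including our triangular pair in the different range $bc\ge1$ (see [17]). Our problem concerns the *smallest* growth. Its closest relative is the length norm of McShane and Rivin [20] on a punctured torus, which suggested Lemma 4.4.

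## 2 Preliminaries

Let $X$ be a real Banach space. We write $CB(X)$ for its nonempty closed bounded subsets and $D$ for the Hausdorff metric. Fix $q>1$ and a mapping $J_q:X\to X^*$ with $\langle u,J_qu\rangle=\|u\|^q$ and $\|J_qu\|=\|u\|^{q-1}$.

**Definition 2.1** A mapping $\eta:X\times X\to X$ is *$\tau$-Lipschitz* if $\|\eta(u,v)\|\le\tau\|u-v\|$. A mapping $A:X\to X$ is *$r$-strongly $\eta$-accretive*, where $r>0$, if
$$\langle Au-Av,J_q\eta(u,v)\rangle\ge r\|u-v\|^q.$$
A set-valued mapping $M$ on $X$ is *$(A,\eta)$-accretive with constant $m\ge0$* if $(A+\rho M)(X)=X$ for all $\rho>0$ and
$$\langle u'-v',J_q\eta(u,v)\rangle\ge-m\|u-v\|^q\quad(u'\in Mu,\ v'\in Mv).$$

**Lemma 2.2** (cf. [1]) *For such mappings, if $\rho>0$ and $m\rho<r$, then $R^{A,\eta}_{\rho,M}=(A+\rho M)^{-1}$ is single-valued and $\tau^{q-1}/(r-m\rho)$-Lipschitz on $X$.*

*Proof* If $u'\in(A+\rho M)u$ and $v'\in(A+\rho M)v$, then
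$$(r-m\rho)\|u-v\|^q\le\langle u'-v',J_q\eta(u,v)\rangle\le\tau^{q-1}\|u'-v'\|\|u-v\|^{q-1}.\qquad\square$$

We impose the following hypotheses on (2) for $i=1,2$, and write $j=3-i$.

- **(H1)** $\eta_i$ is $\tau_i$-Lipschitz with $\tau_i>0$, $A_i$ is $r_i$-strongly $\eta_i$-accretive and $\omega_i$-Lipschitz, and $M_i$ is $(A_i,\eta_i)$-accretive with constant $m_i$. A number $\rho_i>0$ with $m_i\rho_i<r_i$ is fixed.
- **(H2)** $f_i:X_i\to X_i$ is such that $A_i+\rho_if_i$ is $l_i$-Lipschitz, and $S_i:X_i\to CB(X_i)$ is $\gamma_i$-Lipschitz for $D$. The mapping $F_i:X_i\times X_j\to X_i$ is $\mu_i$-Lipschitz in its first variable and $\nu_i$-Lipschitz in its second. Here $l_i\ge0$ and $\gamma_i,\mu_i,\nu_i>0$.

For $\rho>0$ with $m_i\rho<r_i$, put
$$T_{i,\rho}(x,z)=R^{A_i,\eta_i}_{\rho,M_i}\bigl(A_ix_i+\rho f_i(x_i)-\rho F_i(z,x_j)\bigr),\qquad T_i=T_{i,\rho_i}.$$
With $L_i=\tau_i^{q-1}/(r_i-m_i\rho_i)$, Lemma 2.2 gives
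$$\|T_i(x,z)-T_i(x',z')\|\le L_i\bigl(l_i\|x_i-x_i'\|+\rho_i\mu_i\|z-z'\|+\rho_i\nu_i\|x_j-x_j'\|\bigr).\tag{3}$$
As in [4, (14)], the *matrix of the system* is
$$K=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad K_{ii}=L_i(l_i+\rho_i\mu_i\gamma_i),\quad K_{ij}=L_i\rho_i\nu_i.\tag{4}$$
Its entries are positive, and $\operatorname{spr}K<1$ means that $a,d<1$ and $\Delta:=(1-a)(1-d)-bc>0$. We assume this unless the contrary is stated. We use the norm $\|x\|=\|x_1\|+\|x_2\|$.

Example 1.1 is the case $A_i=I$, $\eta_i(u,v)=u-v$, $M_i=0$, $f_i=-I$, $S_i(u)=\{u\}$, $F_i(x_i,x_j)=-G_i(x)$ and $\rho_i=1$. Its matrix is the matrix in (1).

Fix $g\in(0,\infty)^2$. *Starting data with residual bound $g$* consist of $x^0$ and $z_i^0\in S_i(x_i^0)$ such that $\|T_i(x^0,z_i^0)-x_i^0\|\le g_i$ for $i=1,2$. Put
$$\delta=(I-K)^{-1}g,\qquad E_1=\begin{pmatrix}a&b\\0&1\end{pmatrix},\qquad E_2=\begin{pmatrix}1&0\\c&d\end{pmatrix}.$$
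For a word $w=w_1\cdots w_n$ in the letters $1,2$, of length $|w|=n\ge0$, define
$$E_w=E_{w_n}\cdots E_{w_1},\qquad B(w)=(1,1)E_w\delta,\qquad\varphi(w)=\log B(w).$$
The prefix of length $n$ of a word $w$ is $w[n]$. Below, $C$ denotes positive constants that depend only on $K$, $g$ and the cost ratio $\chi$.

Write $\bar v=(I-K)v$, and let $\mathcal C=\{v\in(0,\infty)^2:\bar v\ge0\}$. This cone contains $\delta$. It consists of the positive vectors for which $\log(v_1/v_2)$ lies in $\mathcal I=[\log\frac b{1-a},\log\frac{1-d}c]$.

**Lemma 2.3** *The matrices $E_i$ preserve $\mathcal C$ and induce contractions of $\mathcal I$ with a common constant $\vartheta<1$. For a nonempty word $w$, the eigenvalue $\alpha=\operatorname{spr}E_w$ has an eigenvector in $\mathcal C$, the other eigenvalue is $\epsilon\alpha$ with $0<\epsilon\le\vartheta^{|w|}$, and*
$$|\varphi(w)-\log\operatorname{spr}E_w|\le C.\tag{5}$$

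*Proof* The matrix $E_i$ subtracts $\bar v_i$ from the $i$th coordinate of $v$. Hence
$$\overline{E_1v}=(a\bar v_1,\ \bar v_2+c\bar v_1),\qquad\overline{E_2v}=(\bar v_1+b\bar v_2,\ d\bar v_2),\tag{6}$$
which proves invariance. The induced maps are $s\mapsto\log(ae^s+b)$ and $s\mapsto-\log(c+de^{-s})$. On the compact interval $\mathcal I$, their derivatives lie in some $(0,\vartheta]$ with $\vartheta<1$.

The fixed point of the map induced by $E_w$ gives a positive eigenvector $v\in\mathcal C$, whose eigenvalue is therefore $\operatorname{spr}E_w$. The derivative at this point is the ratio $\epsilon$ of the eigenvalues. If $v_1+v_2=1$, then $C^{-1}v\le\delta\le Cv$, and applying $(1,1)E_w$ gives (5). $\square$

For $p\in[0,1]$ and $\theta\in\mathbb R$, the *mechanical word* $w^{p,\theta}$ is defined by
$$w_n^{p,\theta}=1+\lfloor np+\theta\rfloor-\lfloor(n-1)p+\theta\rfloor\quad(n\ge1).$$
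The letter $2$ has frequency $p$ in it. The word is periodic for rational $p$, and is called *Sturmian* for irrational $p$. For a reduced fraction $p=k/n$, put $u_p=w^{p,0}[n]$. Reduced fractions $k/n<k'/n'$ in $[0,1]$ are *neighbours* if $k'n-kn'=1$, and their *mediant* is $(k+k')/(n+n')$.

**Lemma 2.4** (see [21]) *If $p<p'$ are neighbours with mediant $p''$, then $u_{p''}=u_pu_{p'}$, and $(p,p'')$ and $(p'',p')$ are pairs of neighbours. Every pair of neighbours arises from $(0,1)$ by finitely many such subdivisions.*

## 3 Existence theorem of solutions

The definition of the resolvent gives the usual reformulation of the problem.

**Lemma 3.1** *A point $x$ and elements $z_i\in S_i(x_i)$ solve (2) if and only if $x_i=T_i(x,z_i)$ for $i=1,2$.*

Let $w$ be an infinite word in which both letters occur infinitely often, and take starting data with residual bound $g$. Consider sequences such that, for $n\ge1$ and $i=w_n$,
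$$x_j^n=x_j^{n-1},\qquad z^n\in S_i(x_i^{n-1}),\qquad\|x_i^n-T_i(x^{n-1},z^n)\|\le\zeta_n\|x_i^n-x_i^{n-1}\|.\tag{7}$$
At the first occurrence of $i$ we take $z^n=z_i^0$. Otherwise, if $k<n$ is the preceding occurrence of $i$, we require
$$\|z^n-z^k\|\le(1+\varepsilon_n)D\bigl(S_i(x_i^{n-1}),S_i(x_i^{k-1})\bigr).\tag{8}$$
Such a choice exists whenever $\varepsilon_n>0$ [12]. Solutions need not be unique, so we estimate the steps instead of the distance to a fixed solution.

**Lemma 3.2** *Let the nonnegative numbers $\zeta_n,\varepsilon_n$ tend to zero, with $\zeta_n<1$ for $n>n_0$. Put $\kappa_0=\min\{a,d\}$ and*
$$\sigma_n=B(w[n-1])-B(w[n]),\qquad\Pi_n=\prod_{n_0<m\le n}\frac{(1+\varepsilon_m)(1+\zeta_m/\kappa_0)}{1-\zeta_m}.$$
*If $\sum_n\Pi_n\sigma_n<\infty$, then $x^n\to x^*$, and $z^n\to z_i^*$ along the occurrences of $i$, where $(x^*,z_1^*,z_2^*)$ solves (2). Moreover,*
$$\|x^n-x^*\|\le C_1\sum_{m>n}\Pi_m\sigma_m,\tag{9}$$
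*where $C_1$ is independent of $n$, and $C_1=1$ if $n_0=0$.*

*Proof* Put $s_n=\|x^n-x^{n-1}\|$. Let $i=w_n$, and let $k$ be the preceding occurrence of $i$. The number $\sigma_n$ is the $i$th coordinate of $(I-K)E_{w[n-1]}\delta$. By (6), it is positive and
$$\sigma_n=K_{ii}\sigma_k+K_{ij}\sum_{k<m<n}\sigma_m.\tag{10}$$
Since $x_i^{n-1}=x_i^k$, (7) gives
$$s_n\le\zeta_ns_n+\|T_i(x^{n-1},z^n)-T_i(x^{k-1},z^k)\|+\zeta_ks_k.$$
By (8), $\|z^n-z^k\|\le(1+\varepsilon_n)\gamma_is_k$. Hence (3) yields
$$(1-\zeta_n)s_n\le(1+\varepsilon_n)K_{ii}(1+\zeta_k/\kappa_0)s_k+K_{ij}\sum_{k<m<n}s_m.\tag{11}$$
At the first occurrence of $i$, both (10) and (11) hold with $k=0$ and with the first term on the right replaced by $g_i$.

We claim that $(1+\zeta_n/\kappa_0)s_n\le C_1\Pi_n\sigma_n$ for all $n\ge1$. Choose $C_1\ge1$ so that this holds for $n\le n_0$. For $n>n_0$, the induction hypothesis, (10) and (11) give $(1-\zeta_n)s_n\le(1+\varepsilon_n)C_1\Pi_{n-1}\sigma_n$, which proves the claim.

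Thus $\sum s_n<\infty$, and $x^n$ converges with the estimate (9). The bound on $\|z^n-z^k\|$ shows that $z^n$ is Cauchy along the occurrences of $i$. Its limit $z_i^*$ belongs to $S_i(x_i^*)$, because $S_i$ is Lipschitz with closed values. Passing to the limit in (7) gives $x_i^*=T_i(x^*,z_i^*)$. $\square$

**Theorem 3.3** *If (H1) and (H2) hold and $\operatorname{spr}K<1$, then (2) has a solution. For every positive matrix $K$ with $\operatorname{spr}K\ge1$, some system with $X_1=X_2=\mathbb R$ and matrix $K$ has no solution.*

*Proof* For the first assertion, which is of the known Perov–Nadler type [7], apply Lemma 3.2 with $\zeta_n=0$ and $\varepsilon_n=2^{-n}$. Then $\Pi_n$ is bounded and $\sum\sigma_n\le B(\emptyset)$.

For the second, take $G(x)=K(|x_1|,|x_2|)^T+(1,1)^T$ in Example 1.1. A fixed point would be positive and satisfy $x>Kx$. Multiplication by a positive left eigenvector of $K$ gives a contradiction. $\square$

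**Remark 3.4** Condition (21) of [4] does not ensure solvability. In the notation of that paper, take $X=\mathbb R$, $q=2$, $c_q=1$, $\eta_i(u,v)=u-v$, $A=B=f=g=I$, $M=N=0$, $S=T=\{0\}$, $F(z,y)=y+1$ and $G(w,x)=x$. Choose
$$\rho_i=r_i=\tau_i=\omega_i=\kappa_i=\nu_i=1,\quad m_i=\tfrac12,\quad\mu_i\gamma_i=\tfrac1{20},\quad(\sigma_i,\varphi_i)=(1,2),\quad\alpha_i=\beta_i=\tfrac14.$$
The formulas there give $l_i=0$ and $\theta_i=1/10$, and (21) holds. Yet the system reads $x=y+1$, $y=x$. We use no result of [4].

## 4 Sturmian hybrid proximal algorithm

We keep the relative error criterion of [4], and replace the Ishikawa step by a choice of which inclusion to update.

**Algorithm 4.1** Choose $p\in(0,1)$, put $w=w^{p,0}$, and choose tolerances $\xi_n\ge0$ and $\varepsilon_n>0$.

*Step 1:* Take any $x^0\in X_1\times X_2$ and $z_i^0\in S_i(x_i^0)$.

*Step 2:* For $n=1,2,\ldots$, let $i=w_n$, and choose $\rho^n>0$ with $m_i\rho^n<r_i$. Put $z^n=z_i^0$ at the first occurrence of $i$, and otherwise select $z^n\in S_i(x_i^{n-1})$ by (8). Keep $x_j^n=x_j^{n-1}$, and find $x_i^n$ such that
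$$\|x_i^n-T_{i,\rho^n}(x^{n-1},z^n)\|\le\xi_n\|x_i^n-x_i^{n-1}\|.$$

The rest of this section identifies the best $p$.

**Lemma 4.2** *There is a continuous function $\lambda:[0,1]\to\mathbb R$ such that*
$$|\varphi(w^{p,\theta}[n])-n\lambda(p)|\le C\quad\text{for all }p,\theta,n.\tag{12}$$
*For rational $p$, we have $\lambda(p)=|u_p|^{-1}\log\operatorname{spr}E_{u_p}$. In particular, $\lambda(0)=\lambda(1)=0$.*

*Proof* For $u=u_1\cdots u_m$ with $m\ge1$, put
$$\Gamma(u)=\varphi(u)-\varphi(u_1\cdots u_{m-1}),\qquad H(u)=\Gamma(u)-\Gamma(u_2\cdots u_m),$$
where $\Gamma(\emptyset)=0$. For a given last letter, $\Gamma(u)$ is a fixed smooth function of the point of $\mathcal I$ that represents $E_{u_1\cdots u_{m-1}}\delta$. Lemma 2.3 therefore gives $|H(u)|\le C\vartheta^m$. With $H_m(\theta)=H(w^{p,\theta}[m])$, telescoping gives
$$\varphi(w^{p,\theta}[n])=\varphi(\emptyset)+\sum_{m=1}^n\sum_{k=0}^{n-m}H_m(\theta+kp).$$

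The function $H_m$ is a right-continuous step function of period one. It can jump only at the points $-lp\pmod1$ with $0\le l\le m$, and its jumps sum to zero. Writing $\{\cdot\}$ for the fractional part, we obtain
$$H_m(\theta)=\int_0^1H_m+\sum_{l=0}^m\beta_l\{\theta+lp\},\qquad\sum_l\beta_l=0,\quad|\beta_l|\le C\vartheta^m.$$
The sum of $\{\theta+(k+l)p\}-\{\theta+kp\}$ over consecutive values of $k$ has absolute value at most $l$. Hence the $m$th inner sum above differs from $n\int_0^1H_m$ by at most $Cm^2\vartheta^m$. This also holds for $m>n$, when the sum is empty. Thus (12) holds with $\lambda(p)=\sum_{m\ge1}\int_0^1H_m$.

By (12), $\lambda$ is the uniform limit of the continuous functions $p\mapsto n^{-1}\int_0^1\varphi(w^{p,\theta}[n])\,d\theta$. For rational $p$, apply (5) and (12) to the powers of $u_p$. $\square$

**Lemma 4.3** *The function $\lambda$ is convex. If the letter $2$ has proportion $p$ in a nonempty word $u$, then*
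$$\varphi(u)\ge|u|\lambda(p)-C.\tag{13}$$

*Proof* Fix $n\ge1$, and let $\mathcal H$ be the set of $h=(h_0,\ldots,h_n)\in\mathbb Z^{n+1}$ with all $h_k-h_{k-1}\in\{0,1\}$. It is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$. Put $\Phi(h)=\varphi(w)$, where $w_k=1+h_k-h_{k-1}$. We first prove that
$$\Phi(h\wedge h')+\Phi(h\vee h')\le\Phi(h)+\Phi(h').\tag{14}$$

Suppose that $h$ and $h'$ are obtained from $h\wedge h'$ by raising one coordinate by one, at positions $k<l$ respectively. Raising an interior coordinate $k$ changes $w_kw_{k+1}$ from $12$ to $21$. Raising coordinate $0$ changes $w_1$ from $2$ to $1$, and raising coordinate $n$ changes $w_n$ from $1$ to $2$. In particular, $l\ge k+2$.

Split the word after position $k+1$. Let $v,v'$ be the columns $E_{\rm prefix}\delta$ before and after the change at $k$. Let $y,y'$ be the rows $(1,1)E_{\rm suffix}$ before and after the change at $l$. We have
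$$E_{21}-E_{12}=\begin{pmatrix}bc&-b(1-d)\\c(1-a)&-bc\end{pmatrix}.\tag{15}$$
This matrix sends $x\in\mathcal C$ to $(-b\bar x_2,c\bar x_1)^T$, and $(E_1-E_2)\delta=(-g_1,g_2)^T$. Thus $v_1'\le v_1$ and $v_2'\ge v_2$, so $\det(v,v')\ge0$.

A positive row multiplied by (15) has signs $(+,-)$, and so does $(1,1)(E_2-E_1)$. The remaining factors of the suffix have positive determinants, so $\det\binom y{y'}\le0$. Consequently
$$(yv)(y'v')-(yv')(y'v)=\det\tbinom y{y'}\det(v,v')\le0,$$
which is (14) in this case.

If $h\le\tilde h$ are distinct elements of $\mathcal H$, choose $k$ minimizing $h_k-k/2$ among the indices with $h_k<\tilde h_k$. Minimality forces $h_{k-1}=h_k$ and $h_{k+1}=h_k+1$ whenever these coordinates exist, so $h_k$ can be raised within $\mathcal H$. Hence arbitrary $h,h'$ can be reached from $h\wedge h'$ by two chains of unit raises, which involve disjoint sets of coordinates. The maxima of their elements form a rectangular grid in $\mathcal H$. Summing the special case over the squares of this grid proves (14).

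Next we show that if $m$ words $w^0,\ldots,w^{m-1}$ of length $n$ have exactly $k$ letters $2$ among them at each position, then
$$\sum_{l=0}^{m-1}\varphi(w^l)\ge\sum_{l=0}^{m-1}\varphi(w^{k/m,\,l/m}[n]).\tag{16}$$
Represent the words by $h^l\in\mathcal H$ with $h_0^l=0$, so that $\sum_lh_t^l=kt$ for each $t$. Among all $m$-tuples in $\mathcal H$ with these sums and no larger total $\Phi$, take one minimizing $\sum_{l,t}(h_t^l)^2$.

Replace two of its members $h,h'$ by $h\wedge(h'+1)$ and $(h-1)\vee h'$. This preserves their sum. It does not increase the total $\Phi$, by (14) and the invariance of $\Phi$ under integer translations. If $h_t\ge h_t'+2$ for some $t$, it decreases the sum of squares. Hence the members of the minimizing tuple differ by at most one in each coordinate. Finitely many replacements of a pair by its minimum and maximum now sort the tuple, again without increasing the total $\Phi$. The sorted tuple must be $h_t^l=\lfloor(kt+l)/m\rfloor$. This proves (16).

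Apply (16) to the $m=|u|$ shifts of $uuu\cdots$, divide by $mn$, and let $n\to\infty$ through multiples of $m$. By (5) and (12), $m^{-1}\log\operatorname{spr}E_u\ge\lambda(p)$, and (13) follows from (5).

Finally, let $p,p'$ be rational with common denominator $m$. Apply (16) to the $m$ shifts of $w^{p,0}$ together with the $m$ shifts of $w^{p',0}$. In the limit, $\lambda(p)+\lambda(p')\ge2\lambda((p+p')/2)$. Continuity gives convexity. $\square$

**Lemma 4.4** *For neighbours $p=k/n<p'=k'/n'$, the one-sided derivatives $\lambda_+'(p)$ and $\lambda_-'(p')$ are finite, and*
$$0<\lambda_-'(p')-\lambda_+'(p)\le C(n+n')\vartheta^{n+n'}.\tag{17}$$
*The function $\lambda$ is strictly convex, and $\lambda_-'<\lambda_+'$ at every rational point of $(0,1)$.*

*Proof* Put $U=E_{u_p}$ and $V=E_{u_{p'}}$. Then
$$\det(UV-VU)=\kappa\det U\det V,\qquad\kappa=\frac{bc\Delta}{ad}>0.\tag{18}$$
For the pair $(0,1)$ this follows from (15). Replacing $(U,V)$ by $(U,VU)$ or $(VU,V)$ multiplies both sides by $\det U$ or $\det V$ respectively, so Lemma 2.4 gives (18) in general.

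By Lemma 2.3,
$$U=e^{n\lambda(p)}\bigl(P+\epsilon(I-P)\bigr),\qquad V=e^{n'\lambda(p')}\bigl(P'+\epsilon'(I-P')\bigr),$$
where $0<\epsilon\le\vartheta^n$, $0<\epsilon'\le\vartheta^{n'}$, and $P,P'$ are nonnegative projections of rank one. Put $\beta=\operatorname{tr}(PP')$. In a basis that diagonalizes $P$, one finds $\det(PP'-P'P)=\beta(1-\beta)$. Thus (18) becomes
$$\beta(1-\beta)=\frac{\kappa\epsilon\epsilon'}{(1-\epsilon)^2(1-\epsilon')^2}.$$
Write $P=vy$ and $P'=v'y'$, with $v,v'\in\mathcal C$, nonnegative rows $y,y'$, and $yv=y'v'=1$. Then
$$\beta=(yv')(y'v)\ge\min_i\frac{v_i'}{v_i}\cdot\min_i\frac{v_i}{v_i'}\ge e^{-|\mathcal I|}.$$
It follows that $0<-\log\beta\le C\vartheta^{n+n'}$.

By Lemma 2.4, the fraction $p_m=(mk+k')/(mn+n')$ has word $u_p^mu_{p'}$ and matrix $VU^m$. Also $p_m-p=1/(n(mn+n'))$, and $e^{-mn\lambda(p)}\operatorname{spr}(VU^m)\to\operatorname{tr}(VP)$. This gives the first of the following formulas, and the words $u_pu_{p'}^m$ give the second:
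$$\frac{\lambda_+'(p)}n=\log\operatorname{tr}(VP)-n'\lambda(p),\qquad-\frac{\lambda_-'(p')}{n'}=\log\operatorname{tr}(UP')-n\lambda(p').\tag{19}$$
Substituting the expressions for $U$ and $V$, we get
$$\lambda_-'(p')-\lambda_+'(p)=-n\log\bigl(\beta+\epsilon'(1-\beta)\bigr)-n'\log\bigl(\beta+\epsilon(1-\beta)\bigr).$$
This is positive and at most $-(n+n')\log\beta$, which proves (17). Every open subinterval of $[0,1]$ contains a pair of neighbours, so $\lambda$ is strictly convex.

Every rational $p''\in(0,1)$ is the mediant of some neighbours $p,p'$. Work in a basis in which $W=VU=\operatorname{diag}(\alpha_1,\alpha_2)$, with $\alpha_1>\alpha_2$. Then $V_{11}=\alpha_1U_{22}/\det U$. Applying (19) to $(p,p'')$ and $(p'',p')$ gives
$$\frac{\lambda_+'(p'')-\lambda_-'(p'')}{n+n'}=\log\frac{U_{11}V_{11}}{\alpha_1}=\log\Bigl(1+\frac{U_{12}U_{21}}{\det U}\Bigr).$$
This is positive, since $(\alpha_1-\alpha_2)^2U_{12}U_{21}=\det(UW-WU)>0$ by (18). $\square$

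For $\chi>0$, define $\varrho=\varrho(K,\chi)$ by
$$\log\varrho=\min_{0\le p\le1}\frac{\lambda(p)}{1-p+\chi p}.\tag{20}$$
By Lemma 4.2, $\lambda$ and $\varrho$ do not depend on $g$.

**Theorem 4.5** *Let $K$ be positive with $\operatorname{spr}K<1$.*

(i) *The minimum in (20) is attained at a unique point $p^*$, and $0<p^*<1$ and $0<\varrho<1$.*

(ii) *The function $\chi\mapsto p^*$ is continuous and nonincreasing from $(0,\infty)$ onto $(0,1)$. It takes each rational value on a nondegenerate interval. The set of $\chi$ for which $p^*$ is irrational is uncountable and has Hausdorff dimension zero.*

(iii) *For $\chi=1$, every number in $(0,1)$ equals $p^*$ for some such matrix $K$.*

*Proof* (i) Strict convexity gives $\lambda<0$ on $(0,1)$. The minimizers are the points where the supporting line $p\mapsto(1-p+\chi p)\log\varrho$ touches $\lambda$. There is exactly one such point, and it is interior.

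(ii) For $s\in(\lambda_+'(0),\lambda_-'(1))$, let $p(s)$ be the point of contact of the supporting line with slope $s$. The function $p(s)$ is continuous and nondecreasing onto $(0,1)$. It is the derivative of $\lambda^*(s)=\max_p(sp-\lambda(p))$, and $\lambda^*(s)>\max\{0,s\}$. The supporting line is $p\mapsto sp-\lambda^*(s)$, so $p(s)=p^*$ for the cost ratio
$$\chi(s)=1-\frac s{\lambda^*(s)}.$$
We have $\chi'(s)=\lambda(p(s))/\lambda^*(s)^2<0$, and the limits of $\chi(s)$ at the two endpoints are $\infty$ and $0$. Thus $\chi(s)$ is a decreasing $C^1$ diffeomorphism onto $(0,\infty)$.

Together with Lemma 4.4, this proves everything except the assertion on dimension. Consecutive reduced fractions with denominators at most $N$ are neighbours with $N<n+n'\le2N$. By (17), the slopes with irrational $p(s)$ are therefore covered, for every $N$, by at most $N^2$ intervals of length at most $CN\vartheta^N$. This set has dimension zero, and so has its image under $\chi$.

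(iii) At each rational $p$, the formula in Lemma 4.2 is continuous in $K$, up to the boundary $b=c=0$. There it gives $\max\{(1-p)\log a,\ p\log d\}$, whose unique minimizer is $\log a/\log(ad)$. If convex functions converge at all rational points to a continuous function with a unique interior minimizer, then their minimizers converge to it. So $p^*$ is continuous on the connected set of admissible $K$, and it takes values arbitrarily close to $0$ and to $1$. $\square$

**Remark 4.6** A rational $p\in(0,1)$ is optimal exactly when
$$\lambda_-'(p)\le\frac{(\chi-1)\lambda(p)}{1-p+\chi p}\le\lambda_+'(p).$$
By (19), this is a finite calculation with $2\times2$ matrices. If the left inequality fails then $p^*<p$, and if the right one fails then $p^*>p$. Repeated subdivision at mediants therefore locates $p^*$, and terminates whenever $p^*$ is rational.

## 5 Convergence and optimality of Algorithm 4.1

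Let $\operatorname{cost}(w)$ be the number of letters $1$ in $w$ plus $\chi$ times the number of letters $2$. A step of Algorithm 4.1 uses one value of $F_i$ and one resolvent. We compare it with algorithms that are charged only for values of $F_i$.

An *algorithm with budget $t$* knows the spaces, the constants, the starting data, and all mappings except $F_1$ and $F_2$. It may evaluate $F_1$ at cost $1$ and $F_2$ at cost $\chi$, at arbitrary points chosen adaptively and possibly at random. It spends at most $t$ and returns a point $\hat x$. Its error is the expected distance from $\hat x$ to the set of $x$-components of solutions. Let $\mathcal E(t)$ be the infimum, over these algorithms, of the supremum of the error over all systems with matrix $K$ and starting data with residual bound $g$.

**Theorem 5.1** *Let $K$ be positive with $\operatorname{spr}K<1$, let $\chi>0$, and let $p^*,\varrho$ be as in Theorem 4.5.*

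(i) *Let (2) satisfy (H1) and (H2) with matrix $K$, in arbitrary real Banach spaces. Run Algorithm 4.1 with $p=p^*$, and suppose that $\xi_n$, $\varepsilon_n$ and $|\rho^n-\rho_{w_n}|$ tend to zero. Then $x^n$ and the two sequences of selections converge to a solution $(x^*,z_1^*,z_2^*)$. With $t_n=\operatorname{cost}(w[n])$,*
$$\limsup_{n\to\infty}\|x^n-x^*\|^{1/t_n}\le\varrho.$$
*If the three sequences are summable, then $\|x^n-x^*\|=O(\varrho^{t_n})$.*

(ii) *For every $t\ge0$,*
$$\mathcal E(t)=\min_{\operatorname{cost}(w)\le t}(1,1)E_w(I-K)^{-1}g,\qquad C^{-1}\varrho^t\le\mathcal E(t)\le C\varrho^t.\tag{21}$$
*The value $\mathcal E(t)$ is unchanged if the spaces are restricted to $\ell_1$, or to the class of finite-dimensional 2-uniformly smooth spaces.*

(iii) *Suppose that an algorithm evaluates $F_1,F_2$ in a prescribed order $w$, in which the letter $2$ has limiting frequency $p\ne p^*$. Then its worst-case error $\mathcal E_n$ after $n$ evaluations satisfies*
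$$\liminf_{n\to\infty}\mathcal E_n^{1/\operatorname{cost}(w[n])}>\varrho.$$
*In particular, if $p^*$ is irrational, no algorithm with a prescribed eventually periodic order has the optimal rate.*

The lower bounds rest on the following construction.

**Lemma 5.2** *Let $N\ge0$ be an integer and $0<\varepsilon<1$. There are a space $X$ and a finite family of systems as in Example 1.1 on $X\times X$, with matrix $K$, starting point $0$ and residual bound $g$, with the following property. If a deterministic algorithm makes at most $N$ evaluations on a uniformly random member, then with probability at least $1-\varepsilon$,*
$$\|\hat x-x^*\|\ge B(w)-\varepsilon.$$
*Here $x^*$ is the unique solution and $w$ is the word of evaluations made. One may take $X=\ell_1$, or take $X$ finite-dimensional and 2-uniformly smooth.*

*Proof* For a nonempty word $\pi=\pi_1\cdots\pi_m$, let $\ell(\pi)=\pi_m$ and
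$$\operatorname{wt}(\pi)=g_{\pi_1}K_{\pi_2\pi_1}\cdots K_{\pi_m\pi_{m-1}}.$$
Write $\pi\preceq w$ if $\pi$ is a subsequence of $w$, not necessarily consecutive. Then
$$\sum_{\ell(\pi)=i,\ \pi\not\preceq w}\operatorname{wt}(\pi)=(E_w\delta)_i.\tag{22}$$
For the empty word, this is $\sum_{m\ge0}K^mg=\delta$. Appending $i$ to $w$ leaves the $j$th sum unchanged. Also $i\preceq wi$, and $\pi i\preceq wi$ if and only if $\pi\preceq w$. Thus appending $i$ multiplies the vector of sums by $E_i$, which proves (22).

*The systems.* Let $\mathcal W$ be the set of nonempty words of length at most $L$, where $L\ge1$ is so large that the longer words have total weight at most $\varepsilon/2$. Put $P=|\mathcal W|$. We shall choose first a small $\beta>0$ and then a large integer $Q$.

Let $X$ be $\ell_1$ or $\mathbb R^{PQ}$, with a norm satisfying $\|u\|_1\le\|u\|\le(1+\beta)\|u\|_1$. In $\mathbb R^{PQ}$ this norm can be chosen 2-uniformly smooth: rescale the dual of the 2-uniformly convex norm $(\|\cdot\|_\infty^2+\beta'\|\cdot\|_2^2)^{1/2}$, with $\beta'>0$ small.

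Index $PQ$ coordinates of $X$ by $\mathcal W\times\{1,\ldots,Q\}$. Give each $\pi\in\mathcal W$ an independent uniform label $\iota(\pi)\in\{1,\ldots,Q\}$. Let $e_\pi$ be the coordinate vector with index $(\pi,\iota(\pi))$, and let $u(\pi)$ be the corresponding coordinate of $u\in X$. Define
$$\psi_\pi(u)=\max\{u(\pi)-\beta\|u\|_1,0\},\qquad s=\frac1{(1+\beta)(1+P\beta)},$$
$$G_i(x)=s\Bigl(g_ie_i+\sum_{\pi\in\mathcal W:\ \pi i\in\mathcal W}K_{i,\ell(\pi)}\,\psi_\pi(x_{\ell(\pi)})\,e_{\pi i}\Bigr).\tag{23}$$
Here $e_i$ belongs to the one-letter word $i$. Since $\sum_\pi|\psi_\pi(u)-\psi_\pi(u')|\le(1+P\beta)\|u-u'\|_1$, inequality (1) holds. Also $\|G_i(0)\|\le g_i$.

*The solution.* A solution exists by Theorem 3.3, and it is unique by (1) and $\operatorname{spr}K<1$. It has the form $x_i^*=\sum_{\ell(\pi)=i}y_\pi e_\pi$, where
$$y_i=sg_i,\qquad y_{\pi i}=sK_{i,\ell(\pi)}\max\{y_\pi-\beta\|x_{\ell(\pi)}^*\|_1,0\}.$$
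Induction on the length gives $0\le y_\pi\le\operatorname{wt}(\pi)$, so $\|x_i^*\|_1\le\delta_i$. A second induction shows that $y_\pi\to\operatorname{wt}(\pi)$ as $\beta\to0$, uniformly in $Q$ and in the labels.

Call a point $x$ *blind for $w$* if $\psi_\pi(x_{\ell(\pi)})=0$ for all $\pi\in\mathcal W$ with $\pi\not\preceq w$. For such a point, let $R=\sum_i\|x_i-x_i^*\|_1\le\|x-x^*\|$. Then $\|x_i\|_1\le R+B(\emptyset)$, and the coordinates belonging to these words give
$$R\ge\sum_{\pi\in\mathcal W,\ \pi\not\preceq w}y_\pi-P\beta\bigl(R+B(\emptyset)\bigr).$$
By (22) and $B(w)\le B(\emptyset)$, we can fix $\beta$, independently of $Q$, $w$ and the labels, so that this implies $R\ge B(w)-\varepsilon$.

*The algorithm.* Run the algorithm with modified answers: at the $n$th evaluation, keep in the sum (23) only the terms with $\pi\preceq w[n-1]$. The first $n$ answers then involve only the labels of subsequences of $w[n]$. We may therefore draw each label at the moment when its word first becomes a subsequence of the word of evaluations. When the next query point or the output is chosen, all undrawn labels are still uniform, conditionally on the past.

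A vector $u$ has at most $1/\beta$ coordinates exceeding $\beta\|u\|_1$. Hence each query point, and also the output, fails to be blind for the word of preceding evaluations with probability at most $2/(\beta Q)$. Choose $Q\ge2(N+1)/(\beta\varepsilon)$. With probability at least $1-\varepsilon$, all these points are blind. On this event every omitted term vanishes, so the modified run is the true run, and its output satisfies the required inequality. $\square$

*Proof of Theorem 5.1* (i) Choose $g>0$ to bound the initial residuals. We first absorb the variation of $\rho^n$ into the relative error. Let $y=T_{i,\rho}(x,z)$ and $h=f_i(x_i)-F_i(z,x_j)$. Then $h+(A_ix_i-A_iy)/\rho\in M_iy$, and therefore
$$y=R^{A_i,\eta_i}_{\rho_i,M_i}\bigl(A_ix_i+\rho_ih+(1-\rho_i/\rho)(A_iy-A_ix_i)\bigr).$$
Lemma 2.2 gives $\|y-T_i(x,z)\|\le L_i\omega_i|1-\rho_i/\rho|\,\|y-x_i\|$. Thus Algorithm 4.1 satisfies (7) with
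$$\zeta_n=\xi_n+L_i\omega_i|1-\rho_i/\rho^n|(1+\xi_n),\qquad i=w_n.$$
Since $\zeta_n,\varepsilon_n\to0$, we have $\Pi_n=e^{o(n)}$ in Lemma 3.2. In the summable case, $\Pi_n$ is bounded. By (12),
$$\sigma_n\le B(w[n-1])\le Ce^{n\lambda(p^*)},\qquad\lambda(p^*)<0.$$
Lemma 3.2 now gives convergence to a solution, with $\|x^n-x^*\|\le e^{n\lambda(p^*)+o(n)}$. In the summable case, $o(n)$ can be replaced by $O(1)$. Finally, $t_n=n(1-p^*+\chi p^*)+O(1)$, so
$$n\lambda(p^*)=t_n\log\varrho+O(1).\tag{24}$$
This proves (i).

(ii) Let $w$ attain the minimum in (21), and continue it by alternating the letters. Use (7) and (8) with $\zeta_n=0$ and $\prod(1+\varepsilon_n)\le1+\varepsilon$. By (9), the point $x^{|w|}$ is within $(1+\varepsilon)B(w)$ of a solution. Hence $\mathcal E(t)\le B(w)$.

Conversely, an algorithm with budget $t$ makes at most $t/\min\{1,\chi\}$ evaluations. Fix its random choices, apply Lemma 5.2, and then average over those choices. Some member of the finite family has expected error at least $(1-\varepsilon)(B(w)-\varepsilon)$. Letting $\varepsilon\to0$ proves the equality in (21), also for the two restricted classes of spaces.

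Every word $u$ of cost at most $t$ satisfies, by (13) and (20),
$$\varphi(u)\ge\operatorname{cost}(u)\log\varrho-C\ge t\log\varrho-C.$$
The longest prefix of $w^{p^*,0}$ with cost at most $t$ has cost greater than $t-\max\{1,\chi\}$. By (12) and (24), its value of $\varphi$ is at most $t\log\varrho+C$. This proves the inequalities in (21).

(iii) Lemma 5.2 gives $\mathcal E_n\ge B(w[n])$ in the same way. By (13) and the continuity of $\lambda$, the lower limit is at least $\exp\bigl(\lambda(p)/(1-p+\chi p)\bigr)$. This exceeds $\varrho$ by Theorem 4.5(i). An eventually periodic word has rational frequency. $\square$

**Remark 5.3** Let $\sigma=\operatorname{spr}K$, and let $Kv=\sigma v$ with $v>0$. Start the scalar system $G(x)=Kx$ at $v$, with $\rho^n=1$ and exact resolvents. A Jacobi round costs $1+\chi$ and multiplies the error by $\sigma$. A round of the Ishikawa-hybrid algorithm of [4] costs $2(1+\chi)$. For any relaxation parameters in $[0,1]$, it applies a nonnegative matrix that sends $v$ to a vector at least $\sigma^2v$. So neither method has a worst-case rate per unit cost below $\sigma^{1/(1+\chi)}$.

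On the other hand, the positive matrix $E_2E_1$ satisfies $E_2E_1v\le\sigma v$, strictly in the second coordinate. Therefore
$$\varrho\le\operatorname{spr}(E_2E_1)^{1/(1+\chi)}<\sigma^{1/(1+\chi)}.$$
The middle term is the Gauss–Seidel rate, and it equals $\varrho$ only when $p^*=1/2$.

For $\chi=1$, the inequalities $E_iv\ge\sigma v$ give $\varrho\ge\sigma$, so the saving in cost over Jacobi is at most a factor of two. For unequal costs, the saving even over Gauss–Seidel is unbounded. Take an integer $\chi$, put $a=e^{-1/\chi}$ and $d=e^{-1}$, and let $b,c\to0$. In the limit, the period $1^\chi2$ reduces the error by a factor $e$ at cost $2\chi$, while alternation needs cost $\chi(1+\chi)$.

**Remark 5.4** Optimality in Theorem 5.1 refers to the class of systems with a given matrix $K$. The smooth spaces in Lemma 5.2 are $q$-uniformly smooth for every $q\in(1,2]$, so the lower bound applies to the class of spaces used in [4]. Their dimensions and smoothness constants depend on $N$ and $\varepsilon$. We do not claim that $\varrho$ is optimal in a fixed Hilbert space.
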